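# LOWER BOUNDS FOR THE JOINT REPLENISHMENT PROBLEM WHEN THE SEARCH INTERVAL IS SHORT

Claude

*Autonomous unpublished manuscript*

**Abstract** Tanaka, Thach and Suzuki find an ordering policy for $n$ jointly replenished items by minimizing a function of one variable on an interval $[t_L,t_U]$. This paper determines how far their methods can be improved when $t_U/t_L$ is at most a fixed constant greater than one. Let $\varepsilon$ be the relative tolerance and $\lambda=\log_2\log_2(1/\varepsilon)$. For $\log\log n\ll\lambda\ll\log n$, their Successive Underestimation Method takes $n^{(1+o(1))\lambda}$ iterations in the worst case. Under the Strong Exponential Time Hypothesis, no algorithm can reduce the exponent to $c\lambda$ with $c<1$. Under the Exponential Time Hypothesis, inputs of length $N$ cannot be solved exactly in time $N^{o(\log N)}$, and this is also tight.

## 1. Introduction

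In this paper we will prove lower bounds for Goyal's model [3] of jointly replenished items. A product is manufactured every $t$ time units, and item $i$ is packaged at every $k_i$-th run. Tanaka, Thach and Suzuki [13] eliminated the integers $k_i$, confined $t$ to an interval $[t_L,t_U]$, and proposed the Successive Underestimation Method (SUM) and a version of the Relief Indicator Method (RIM). In their experiments the work grew slowly with the number $n$ of items and with the ratio $R=t_U/t_L$.

Later research has shortened the interval; see Viswanathan [15] and Porras and Dekker [9]. For Lipschitz optimization refer to Wildeman, Frenk and Dekker [16], and for approximation schemes in closely related models to Lu and Posner [7] and Schulz and Telha [11]. Hardness results are due to Schulz and Telha [11],[12], Cohen-Hillel and Yedidsion [1], and Tuisov and Yedidsion [14]. These either require integer cycle times or charge the joint cost only for nonempty runs, so they do not apply to the model of [13]. We know of no earlier superpolynomial lower bound for this model with bounded $R$.

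One might expect the problem to be easy once the interval is short. Our purpose is to show that it is not, and to measure the remaining difficulty. Fix $\delta>0$, restrict the instances to $R\le1+\delta$, and put $\lambda=\log_2\log_2(1/\varepsilon)$. We prove the following.

(a) SUM and RIM can require $n^{(1-o(1))\lambda}$ iterations when $\log\log n\ll\lambda\ll\log n$. No hypothesis is needed.

(b) Under the Strong Exponential Time Hypothesis (SETH), no method attains relative error $\varepsilon$ in time $n^{c\lambda}$ times a polynomial, for any $c<1$.

(c) Under the Exponential Time Hypothesis (ETH), no method solves inputs of length $N$ exactly in time $N^{o(\log N)}$.

Statements (b) and (c) also hold for instances in which $R\le2$ and the packaging set-up costs total at most $\delta$ times the manufacturing set-up cost. An upper estimate for SUM shows that (b), (c), and the bound for SUM in (a) are tight.

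The proofs rest on one example, in which each local minimum is repeatedly split into many minima of almost equal cost. Encoding by congruences is familiar from simultaneous Diophantine approximation (Lagarias [6]). Repeated subdivision of a parameter interval occurs in the lower bounds of Carstensen and her successors for parametric shortest paths (see [2]). The grouping of Boolean variables into blocks follows Megiddo and Vishkin [8]. The main difficulty here is that the errors caused by the nonlinear terms $1/k_i$ in one stage are too large for later stages to repair. We remove them within each stage, using a positive quadrature rule and a partial fraction identity.

Section 2 states the problem. Section 3 constructs one stage. Section 4 assembles the stages and proves (a), and Section 5 proves (b) and (c). Section 6 gives conclusions. The upper estimate is derived in the Appendix.

## 2. Problem formulation and elementary properties

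Notations:

- $S$: set-up cost of a manufacturing run,
- $S_i$: packaging set-up cost of item $i$,
- $H_i$: half the product of its demand rate and its unit holding cost,
- $\tau_i=\sqrt{S_i/H_i}$: its individual economic cycle,
- $N$: binary length of the data, which are positive rational numbers.

For a vector $k$ of positive integers let $A(k)=S+\sum S_i/k_i$ and $B(k)=\sum H_ik_i$. The problem is

$$(2.1)\qquad \text{minimize } F(t):=\min_k\{A(k)/t+B(k)t\},\quad\text{s.t. } t>0 .$$

Its minimum $F^*$ is attained between the bounds (see [13, Appendix])

$$t_U=\Big(\big(S+\sum S_i\big)\Big/\sum H_i\Big)^{1/2},\qquad t_L=S\Big/\Big(F(t_U)-2\sum\sqrt{S_iH_i}\Big).$$

Moreover, $\sqrt{A(k)/B(k)}\le t_U$ for every $k$. We use a relative tolerance, as in the experiments of [13], and call $t$ *$\varepsilon$-optimal* if $F(t)\le(1+\varepsilon)F^*$.

SUM keeps a finite set $T$, initially $\{t_L,t_U\}$. Between consecutive points of $T$ it interpolates $F$ by a function $A/t+Bt$. The resulting function $F_T$ underestimates $F$ [13, Corollary 3.2]. Each iteration finds a minimizer $t$ of $F_T$, stops if $F(t)\le(1+\varepsilon)F_T(t)$, and otherwise adds $t$ to $T$.

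RIM also adds one point to $T$ per iteration. It records intervals on which the current $F_T$ is at least the best cost found. For $\varepsilon<t_L$, its stopping test implies that every point of $[t_L,t_U]$ is within $\varepsilon$ of a recorded interval. We need nothing else about RIM.

We will mostly use $x=1/t$ and $\Phi(x)=F(1/x)$. Item $i$ then costs $\min_k\{S_ix/k+H_ik/x\}$.

**Proposition 2.1** For each item the following hold.

(i) The optimal multiplier changes from $k$ to $k+1$ at the *breakpoint* $x=\sqrt{k(k+1)}/\tau_i$. Breakpoints are more than $1/\tau_i$ apart.

(ii) If $|\tau_ix-k|<1/2-1/(8k)$, then $k$ is the optimal multiplier.

(iii) An optimal $k$ satisfies $|S_i/k-H_ik/x^2|\le H_i/x^2$. Thus the slope of the item's cost is at most $H_i/x^2$ in absolute value.

Proof: A multiplier $k$ is optimal exactly when $k(k-1)\le\tau_i^2x^2\le k(k+1)$. This gives (iii) and the breakpoints. For the rest, $\sqrt{k(k+1)}$ has derivative greater than one and lies between $k+1/2-1/(8k)$ and $k+1/2$. □

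## 3. Construction of a branching stage

Let $\ell,m$ be positive integers and $v=\ell m$. We divide binary variables $b_1,\dots,b_v$ into $m$ blocks of size $\ell$. Stage $j$ will split each local minimum into $2^\ell$ minima, one for each assignment to block $j$. Throughout, $v$ is sufficiently large, and asymptotic estimates are uniform as $v\to\infty$.

A *condition* $C$ is an ordered pair of literals, a literal being $b_i$ or $1-b_i$. Let $\phi_C(b)$ be the sum of the two literals, and call $C$ *active* if $\phi_C(b)=0$. Complementing literals divides the $4v^2$ conditions into families of four. For any $b$, the values of $\phi_C$ in a family are $0,1,1,2$ in some order. Hence exactly $v^2$ conditions are active.

Assign distinct primes $p_C\ge5$ to the conditions, and let $p$ be the largest. Let $\Psi$ consist of the affine functions $c-2\phi_C$ and $cb_i$, for all $C$, all $i$, and all integers $1\le c\le p$. To each $\psi\in\Psi$ assign the $v$-th power $q_\psi$ of a further odd prime. We always take the smallest unused prime. Put

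$$\Pi=2\prod_Cp_C\prod_\psi q_\psi,\qquad D=2^{m+3}.$$

Then $v^2\le\log_2\Pi\le v^{O(1)}$, so $v$, $p$, $D$ and $2^\ell$ are all $\Pi^{o(1)}$.

The Chinese remainder theorem, applied to each coefficient, gives an integer function $Y(b)=a_0+\sum a_ib_i$ with

$$(3.1)\qquad Y\equiv p_C-2\phi_C\pmod{2p_C}\quad\forall C,\qquad Y\equiv\psi\pmod{q_\psi}\quad\forall\psi .$$

The requirements modulo 2 agree, since they all say that $Y$ is odd. Coefficients may be changed by multiples of $\Pi$. We take $\Pi^{10}\le a_0\le2\Pi^{10}$, and $(2^e-1)\Pi<a_i\le2^e\Pi$ if $i$ is the $e$-th index of its block. The subset sums within a block are then distinct and at most $\Pi^2$. Define

$$Q_0=a_0,\qquad Q_j=(\Pi^9Q_{j-1}+1)Q_{j-1},\qquad \xi_i=a_i/Q_j\quad(i\text{ in block }j).$$

A *node of level $j$* is a number $y=1+\sum\xi_ib_i$, where $b$ vanishes outside the first $j$ blocks. Functions of $b$ will also be regarded as functions of the node. Since each $Q_j/Q_{j-1}$ is $1$ modulo $\Pi$,

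$$(3.2)\qquad Q_jy\text{ is an integer and }Q_jy\equiv Y(b)\pmod\Pi .$$

The *children* of a node $y$ of level $j-1$ are the numbers $y+a$, where $a$ is a subset sum of the $\xi_i$ in block $j$. Here $0\le a\le\Pi^{-7}Q_{j-1}^{-2}$. It follows that the $2^{j\ell}$ nodes of level $j$ are distinct and at least $1/Q_j$ apart. All descendants of such a node are within $Q_j^{-2}$ of it. In particular, all nodes lie in $[1,1+\eta]$, where $\eta=Q_0^{-2}\le\Pi^{-20}$. From $Q_0Q_j\le(Q_0Q_{j-1})^2$ we get

$$(3.3)\qquad Q_m\le Q_0^{2^{m+1}},\qquad \eta^D\le Q_m^{-8}.$$

Write $I_j(y)=[y-Q_j^{-3/2},\,y+Q_j^{-3/2}]$.

For the rest of this section fix $j\ge1$, put $Q=Q_{j-1}$ and $\theta=\Pi^{-6}Q^{-2}\le\eta$, and let $y$ range over the nodes of level $j-1$. A *gap* is a pair $a<a'$ of consecutive subset sums for block $j$. With $h=a'-a$ we have

$$(3.4)\qquad 0\le a<a'\le\theta/\Pi,\qquad h\ge\theta/(2\Pi^3).$$

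Let $\zeta_d=\theta\sin^2((2d-1)\pi/(4D))$, $d=1,\dots,D$, be the Chebyshev points of $[0,\theta]$. For each $C$ and $d$ choose an integer $g_{C,d}\equiv1\pmod\Pi$ within $\Pi$ of $p_C/(Q\sqrt{\zeta_d})$, and set

$$\nu_{C,d}=g_{C,d}Q/(2p_C),\qquad z_{C,d}=1/(4\nu_{C,d}^2).$$

Then

$$(3.5)\qquad g_{C,d}\ge\Pi^3,\qquad Q\le\nu_{C,d}=O(D\Pi^3Q),\qquad z_{C,d}=\zeta_d(1+O(\Pi^{-2}))\in(0,\theta).$$

We first find positive weights which work for all nodes at once.

**Proposition 3.1** For each gap there are rational numbers $s_{C,d}=(1+o(1))/(v^2D)$ such that

$$(3.6)\qquad \sum_{C\text{ active at }y}\ \sum_d\frac{s_{C,d}}{y^2-z_{C,d}}=\frac1{(y+a)(y+a')}+O(\theta^D)\quad\forall y,$$

$$(3.7)\qquad \gamma_C^{-1}:=v^2\sum_d\frac{s_{C,d}}{1-z_{C,d}}=1-a-a'+O(v^2\eta\theta)\quad\forall C .$$

Proof: Let $\|\cdot\|$ be the maximum norm on $[0,\theta]$. A polynomial $P$ of degree less than $D$ satisfies Markov's inequality $\|P'\|\le2D^2\|P\|/\theta$ and the Chebyshev interpolation bound $\|P\|\le D\max_d|P(\zeta_d)|$ (see [10]). By (3.5), these give

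$$\|P\|\le D\max_d|P(z_{C,d})|+O(D^3\Pi^{-2})\|P\|.$$

So the Lagrange basis polynomials $L_{C,d}$ for the points $z_{C,1},\dots,z_{C,D}$ have norm at most $2D$. Fix one condition $C_0$ and let $\mu(P)=D^{-1}\sum_dP(z_{C_0,d})$. Markov's inequality gives $\mu(L_{C,d})=1/D+O(D^3\Pi^{-2})$.

For smooth functions $P(z)$ define the linear functionals

$$U(P)=\mu(P)-P(a^2),\qquad V(P)=\big(P(a^2)-P(a'^2)\big)/h,$$

$$M_y(P)=U\big((y^2-z)P\big)+P(a^2)+(y-a')V(P).$$

By (3.4),

$$(3.8)\qquad |V(P)|\le2\theta\|P'\|/\Pi,\qquad |M_1(P)-\mu(P)|\le2\theta\|P\|+|V(P)|.$$

Since $U$ vanishes on constants,

$$(3.9)\qquad M_y\Big(\frac1{y^2-z}\Big)=\frac1{y^2-a^2}\Big(1-\frac{a+a'}{y+a'}\Big)=\frac1{(y+a)(y+a')}.$$

The product $b_ib_{i'}$ is the indicator that $(1-b_i,1-b_{i'})$ is active, also when $i=i'$. Hence there are numbers $e_C,f_C\in[0,3\eta]$, independent of $y$, whose sums over the active conditions are $y-1$ and $y^2-1$ respectively. Put

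$$M^C=v^{-2}M_1+f_CU+e_CV,\qquad s_{C,d}=M^C(L_{C,d}).$$

By (3.8), $s_{C,d}=v^{-2}(1/D+O(D^3/\Pi))+O(\eta D)$, which has the asserted size. As $M_y=M_1+(y^2-1)U+(y-1)V$, the $M^C$ of the active conditions add up to $M_y$. Also, $\sum_ds_{C,d}P(z_{C,d})=M^C(P)$ whenever $\deg P<D$.

Now $1/(y^2-z)$ is a polynomial of degree less than $D$ plus the remainder $(z/y^2)^D/(y^2-z)$. This remainder has norm $O(\theta^D)$, and its derivative has norm $O(D\theta^{D-1})$. By (3.8), it contributes $O(\theta^D)$ to $M_y$, as it does to the left side of (3.6). Thus (3.9) proves (3.6).

Finally, $\gamma_C^{-1}=v^2M^C(1+z)+O(\theta^2)$. We have $U(1+z)=O(\theta)$, $V(1+z)=-a-a'$, and

$$M_1(1+z)=-U(z^2)+1+a^2-(1-a')(a+a')=1-a-a'+O(\theta^2).$$

This proves (3.7). □

For each gap, each $C$ and each $d$, introduce a *branching item* with the data

$$S_*=h\,s\,\nu^2,\qquad H_*=h\,s\,\gamma_C/(1-z),$$

where the subscripts $C,d$ are omitted. Its *lower multiplier* at $y$ is

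$$(3.10)\qquad k(y)=\frac{gQy-(p_C-2\phi_C)}{2p_C}=\nu y-\frac12+\frac{\phi_C}{p_C}.$$

This is an integer by (3.1) and (3.2).

**Proposition 3.2** On $I_{j-1}(y)$, a branching item with an inactive condition has optimal multiplier $k(y)$. One with an active condition changes from $k(y)$ to $k(y)+1$ at a point $y+(a+a')/2+o(h)$. Together, the changes belonging to one gap increase $B$ by exactly $h$ and decrease $A$ by

$$\frac1{y+a}-\frac1{y+a'}+O(h\theta^D).$$

Proof: The item has $\tau=\nu(1+O(\theta))$. By (3.5), $\tau x=\nu y+O(D\Pi^{-2})$ on $I_{j-1}(y)$. If $\phi_C\ge1$, apply (3.10) and Proposition 2.1(ii).

If $\phi_C=0$, only $k=k(y)$ and $k+1$ can be optimal, and $k(k+1)=\nu^2(y^2-z)$. By (3.7), their breakpoint is

$$\Big(\gamma_C\,\frac{y^2-z}{1-z}\Big)^{1/2}=y+\frac{a+a'}2+O(v^2\eta\theta).$$

The error is $o(h)$ by (3.4), since $\eta\le\Pi^{-20}$.

By the definition of $\gamma_C$, the $H_*$ of one condition add up to $h/v^2$. There are $v^2$ active conditions, so $B$ increases by $h$. Each change decreases $A$ by $S_*/(k(k+1))=hs/(y^2-z)$, and (3.6) gives the sum. □

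The branching items have the desired jumps. However, their costs at the lower multipliers depend irregularly on $y$. We remove this dependence exactly.

**Proposition 3.3** One can add *balancing items*, with no breakpoint in any $I_{j-1}(y)$, such that the following holds. When the branching items have their lower multipliers, all the items together contribute

$$w_j/y\ \text{ to }A,\qquad w_jy+\beta_j\ \text{ to }B,$$

where $0<w_j\le Q^{-1}$ and $0\le\beta_j\le Q^{-2}$ do not depend on $y$. The whole stage has at most $2^{\ell+m}v^{O(1)}$ items, with $\sum S_i\le\Pi^{-1/2}$ and $\sum H_i\le Q^{-2}$.

Proof: Consider one branching item. Put $u=1/(gQ)$, $\alpha=S_*/\nu$ and $\beta=H_*\nu$, so that $\beta/\alpha=1+O(\theta)$. By (3.10), its contribution to $(A,B)$ is

$$(3.11)\qquad \big(\alpha/(y-u\psi),\ \beta(y-u\psi)\big)$$

with $\psi=p_C-2\phi_C$.

For any $\psi\in\Psi$ and $\kappa>0$, define an item of *type* $(\psi,\kappa)$ by the data $\kappa\alpha\nu'$ and $\kappa\beta/\nu'$, where $\nu'=gQ/q_\psi\in[Q,\nu]$. The number $(gQy-\psi)/q_\psi$ is an integer by (3.1) and (3.2). On $I_{j-1}(y)$ it differs from $\tau x$ by at most $p/q_\psi+O(D\Pi^{-2})=o(1)$. It is therefore the optimal multiplier, and the item contributes $\kappa$ times (3.11).

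First add the types $(p_C-2\phi_{C'},1)$ for the three other conditions $C'$ in the family of $C$. At every node, the four items now present have the values

$$c=p_C,\ p_C-2,\ p_C-2,\ p_C-4$$

of $\psi$, in some order. Note that $0<uc\le\sqrt\theta$.

Next, for each of these four $c$ and each $i$ in the first $j-1$ blocks, add the type $(cb_i,\ \xi_i/(1-uc))$. Let $\Xi=\sum\xi_i$ over these $i$. Separating the terms with $b_i=1$ from those with $b_i=0$, we find

$$\frac{1-uc}{y-uc}+\sum_i\frac{\xi_i}{y-ucb_i}=1+\frac{\Xi-(y-1)}y=\frac{1+\Xi}y ,$$

$$(1-uc)(y-uc)+\sum_i\xi_i(y-ucb_i)=(1+\Xi-2uc)y+u^2c^2 .$$

Multiply these identities by $\alpha/(1-uc)$ and $\beta/(1-uc)$ respectively. Sum over $c$ and over all branching items. The total contribution has the form $(\hat\alpha/y,\ \hat\beta y+\beta_j)$, with

$$\hat\beta/\hat\alpha=1+O(\sqrt\theta),\qquad 0\le\beta_j=O(\theta\hat\alpha),\qquad \hat\alpha=O\Big(\sum hs\nu\Big)=O(D\Pi^{-4}Q^{-1}).$$

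Add one last item with the data $\hat\beta Q$ and $\hat\alpha/Q$. It has $\tau=Q+O(\Pi^{-3})$, so its multiplier on $I_{j-1}(y)$ is $Qy$. It contributes $(\hat\beta/y,\hat\alpha y)$. Thus $w_j=\hat\alpha+\hat\beta$ is as required.

There are fewer than $2^\ell\cdot4v^2D$ branching items, each with $O(v)$ balancing items. In the whole stage, $\sum\sqrt{S_iH_i}=O(\hat\alpha)$ and $Q/2\le\tau_i=O(D\Pi^3Q)$. Hence $\sum S_i=O(D^2/\Pi)$ and $\sum H_i=O(D\Pi^{-4}Q^{-2})$. □

Let $G_j(x)$ be the total cost of the items of stage $j$, minus $\beta_j/x$. Put

$$E(x,y)=x/y+y/x=2+(x-y)^2/(xy).$$

Adding the jumps of Proposition 3.2 to the contribution in Proposition 3.3, and using (3.3), we obtain the following.

**Corollary 3.1** Suppose that $x\in I_{j-1}(y)$ is not in the open middle quarter of an interval between consecutive children of $y$. Let $y'$ be the child nearest to $x$. Then

$$G_j(x)=E(x,y')-(1-w_j)E(x,y)+\rho x,$$

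where $\rho$ depends only on $j$ and $y'$, and $|\rho|\le Q_m^{-8}$. □

## 4. Number of iterations of the two methods

Fix a rational $S\in(0,1)$. Constants may now depend on $S$. Let $\Gamma_0=1$ and $\Gamma_j=\Gamma_{j-1}/(1-w_j)$, so that $\Gamma_j=1+o(1)$. Our example has manufacturing set-up cost $S$ and consists of:

(1) a *base item* with $S_0=1-S$ and $H_0=1-\sum_j\Gamma_j\beta_j$,

(2) the stages $j=1,\dots,m$, with all data of stage $j$ multiplied by $\Gamma_j$, and

(3) a possibly empty set of *extra items* with $\sum S_i=o(1)$ and $\sum H_i\le Q_m^{-2}$.

The extra items will be used in Section 5. Denote their cost by $G(x)$, and define

$$\Phi_j(x)=x+1/x+\sum_{i\le j}\Gamma_iG_i(x).$$

On $[1/2,5/4]$ the base item has multiplier one, and so $\Phi=\Phi_m+G$. The other items cost $o(1)$ in total there, as is seen by giving them multiplier one.

**Proposition 4.1** The example has $t_U=1+o(1)$, $t_L=(1+\sqrt{1-S})/2+o(1)$, $R\le1+S$, and total packaging set-up cost $1-S+o(1)$.

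Proof: Over all items, $S+\sum S_i$ and $\sum H_i$ are both $1+o(1)$. Hence $t_U=1+o(1)$ and $F(t_U)=2+o(1)$. The Cauchy–Schwarz inequality, applied to the items other than the base item, gives $\sum\sqrt{S_iH_i}=\sqrt{1-S}+o(1)$. This yields $t_L$. Finally, $2/(1+\sqrt{1-S})<1+S$. □

If $x\in I_{j-1}(y)$, then $x\in I_i(y_i)$ for the ancestor $y_i$ of $y$ at each level $i$. The radius of $I_i(y_i)$ is much less than the spacing $1/Q_i$. So Corollary 3.1 applies at all earlier stages. For $x$ and $y'$ as in that corollary, the sum telescopes to

$$(4.1)\qquad \Phi_j(x)=\Gamma_jE(x,y')+\rho'x,\qquad \rho'=O(mQ_m^{-8}),$$

where $\rho'$ depends only on $j$ and $y'$. In particular, (4.1) holds throughout $I_j(y')$.

**Proposition 4.2** Every global minimizer $x^*$ of $\Phi$ lies in $I_m(y)$ for some node $y$ of level $m$.

Proof: We have $\Phi(1)=2+o(1)$. A policy whose base multiplier is at least two costs at least $2\sqrt{(1+S)H_0}$. Any other policy costs at least $x+H_0/x$. Therefore $x^*=1+o(1)$.

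We show by induction on $j$ that $x^*\in I_j(y')$ for a node $y'$ of level $j$. For $j=0$ take $y'=1$. For $j\ge1$ take the child nearest to $x^*$ of the node found at level $j-1$. With $\Delta=|x^*-y'|$, we claim that

$$(4.2)\qquad \Phi_j(x^*)-\Phi_j(y')\ge\Delta^2/4-O(mQ_m^{-8}).$$

This is clear if $j=0$ or if (4.1) applies at $x^*$.

Otherwise $x^*$ lies in the middle quarter $J$ between two children at distance $h$. At both ends of $J$, (4.1) gives $\Phi_j-2\Gamma_j\ge(9/64-o(1))h^2$. On $J$ the function $\Phi_j$ is a minimum of functions $Ax+B/x$ with $B=1+o(1)$, so $\Phi_j(x)-2x^2$ is concave. Thus $\Phi_j$ falls at most $2(h/8)^2$ below its smaller end value. We get $\Phi_j(x^*)-2\Gamma_j\ge h^2/16\ge\Delta^2/4$, which proves (4.2).

By Propositions 2.1(iii) and 3.3, $\Phi-\Phi_j$ has Lipschitz constant $O(Q_j^{-2})$ on $[1/2,5/4]$. Since $\Phi(x^*)\le\Phi(y')$, (4.2) implies

$$\Delta^2/4\le O(Q_j^{-2})\Delta+O(mQ_m^{-8}).$$

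Hence $\Delta=O(Q_j^{-2})\le Q_j^{-3/2}$. □

Put $\varepsilon_0=Q_m^{-5}$. By Proposition 3.3 and (3.3), there is a constant $c_0$ such that

$$(4.3)\qquad \text{number of items in (1) and (2)}\le2^{\ell+m}v^{c_0},\qquad \log_2(1/\varepsilon_0)\le2^mv^{c_0}.$$

**Proposition 4.3** On the example without extra items, SUM and RIM each take at least $2^v$ iterations whenever $\varepsilon\le\varepsilon_0$.

Proof: By (4.1) and Proposition 4.2, $\Phi$ has a local minimizer within $O(mQ_m^{-8})$ of each node of level $m$, with cost at most $(1+Q_m^{-7})F^*$. The corresponding values of $t$ are $1+o(1)$ and have the form $\sqrt{A(k)/B(k)}$. They therefore lie in $[t_L,t_U]$.

Suppose $|T|\le2^v$. Then two of these minimizers lie in one closed segment between consecutive points of $T$. Write them as $t_0e^{-\sigma}$ and $t_0e^{\sigma}$, where $\sigma\ge1/(5Q_m)$. Between them, a function $A/t+Bt$ is a nonnegative combination of its two end values. Since $F_T\le F$ at the ends,

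$$F_T(t_0e^r)\le(1+Q_m^{-7})F^*\cosh r/\cosh\sigma\qquad(|r|\le\sigma).$$

For $r=0$ this is less than $F^*/(1+\varepsilon_0)$, so SUM cannot stop. For $|r|\le\sigma/2$ it is less than $F^*$, and the same was true for all earlier sets $T$. Hence no interval recorded by RIM comes within $\varepsilon_0$ of $t_0$, and RIM cannot stop. In iteration $i$ we have $|T|=i+1$, which gives the result. □

**Theorem 4.1** Fix $\delta>0$. Let $n\to\infty$ and $\varepsilon\to0$ in such a way that $\lambda=\log_2\log_2(1/\varepsilon)$ satisfies $\lambda/\log\log n\to\infty$ and $\lambda/\log n\to0$. Among instances with at most $n$ items and $R\le1+\delta$, the largest number of iterations of SUM is $n^{(1+o(1))\lambda}$. That of RIM is at least $n^{(1-o(1))\lambda}$.

Proof: Choose $S<\min\{\delta,1\}$ and

$$m=\lfloor\lambda-2c_0\log_2\log_2n\rfloor,\qquad \ell=\lfloor\log_2n-\lambda\rfloor .$$

Then $v\le(\log_2n)^2$. By (4.3), the example has at most $n$ items and $\varepsilon\le\varepsilon_0$. Proposition 4.3 gives at least $2^{\ell m}=n^{(1-o(1))\lambda}$ iterations. The upper bound for SUM is (A.2) in the Appendix. □

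## 5. Lower bounds for arbitrary methods

We now use the extra items to break the ties according to a Boolean formula. Take a formula in conjunctive normal form in $b_1,\dots,b_v$, with $K\le2^{v/2}$ clauses and no variable repeated in a clause. In this section $Q=Q_m$, and $\langle z\rangle$ is the distance from $z$ to the nearest integer.

**Proposition 5.1** In time polynomial in $2^{\ell+m}$ and $K$, one can construct an example as in Section 4 and a rational number $F_0$ such that

$$F^*=F_0+\frac{K_0+o(1)}{vQ^4},$$

where $K_0$ is the least number of clauses violated by an assignment. Consequently, an optimal or $\varepsilon_0$-optimal solution decides satisfiability.

Proof: For $r=0,\dots,2v-1$ put $\omega_v=3$, $\omega_{v\pm1}=0$, and $\omega_r=1$ otherwise. The second difference of the periodic sequence $\langle i/(2v)\rangle^2$ is $1/(2v^2)$, except at $i\equiv v\pmod{2v}$, where it is smaller by $1/v$. Therefore, for integers $0\le\varphi\le v$,

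$$(5.1)\qquad \sum_r\omega_r\Big\langle\frac{\varphi+r}{2v}\Big\rangle^2=c_v+\begin{cases}1/v&\text{if }\varphi=0,\\0&\text{otherwise,}\end{cases}$$

where $c_v=\sum_r\langle r/(2v)\rangle^2-1/(2v^2)$.

Write the number of true literals of a clause as $\varphi(b)=\varphi_0+\sum\varphi_ib_i$, with $\varphi_i\in\{0,\pm1\}$ for $i\ge1$. Let $q_i\ge3^v$ be the modulus assigned to $b_i\in\Psi$, and let $n_i$ be an integer nearest to $\varphi_iq_i/(2v)$. For each clause and each $r$ with $\omega_r>0$, add an extra item with

$$\tau=Q\Big(1+\sum_i\frac{n_i}{q_i}\Big)+\frac{\varphi_0+r}{2v},\qquad H_*=\omega_rQ^{-4}\tau,\qquad S_*=H_*\tau^2 .$$

Since $Q/3\le\tau\le2Q$, these items have $\sum S_*=O(Kv/Q)$ and $\sum H_*=O(Kv/Q^3)$. They satisfy requirement (3) of Section 4.

Let $y$ be the node of level $m$ belonging to $b$, and let $x\in I_m(y)$. By (3.1) and (3.2), $Qy\equiv b_i\pmod{q_i}$. Hence

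$$\tau x\equiv\frac{\varphi(b)+r}{2v}+O(v3^{-v})\pmod1 .$$

The cost of the item is

$$2H_*\tau+\min_k\frac{H_*(k-\tau x)^2}{kx}=2H_*\tau+\omega_rQ^{-4}\big(\langle\tau x\rangle^2+O(\eta)\big).$$

Sum over the items and use (5.1). Since $Kv^33^{-v}=o(1)$,

$$G(x)=\bar G+\frac{(\text{number of clauses violated by }b)+o(1)}{vQ^4},\qquad \bar G=\sum2H_*\tau+\frac{Kc_v}{Q^4}.$$

Put $F_0=2\Gamma_m+\bar G$. Proposition 4.2 and (4.1) give the lower estimate for $F^*$, and evaluation at the best node gives the upper estimate. The error of an $\varepsilon_0$-optimal solution is $O(Q^{-5})$. So it suffices to compare its cost with $F_0+1/(2vQ^4)$.

As to the running time, the $Q_j$ have at most $2^mv^{O(1)}$ bits. The integers $g_{C,d}$ require sines to $v^{O(1)}$ bits. All remaining data come from a bounded number of nested sums, products and quotients, each with polynomially many terms. □

ETH asserts that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. SETH asserts that there is no $c<1$ for which $k$-SAT can be solved in time $O(2^{cv})$ for every fixed $k$ (see [5]). We take both hypotheses, and the next theorem, for deterministic algorithms.

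**Theorem 5.1** Fix $\delta>0$. Restrict problem (2.1) either to instances with $R\le1+\delta$, or to instances with $R\le2$ and $\sum S_i\le\delta S$.

(i) Under SETH, for no constant $c<1$ can an $\varepsilon$-optimal solution be found, for all given $\varepsilon\le1/4$, in time

$$n^{c\log_2\log_2(1/\varepsilon)}\,\big(N+\log(1/\varepsilon)\big)^{O(1)} .$$

(ii) Under ETH, an optimal vector $k$ cannot be found in time $N^{o(\log N)}$.

Proof: By Proposition 4.1, the example is in the first class if $S$ is small and in the second if $S$ is close to one. A formula of fixed clause width has $v^{O(1)}$ distinct clauses. By adding $o(v)$ unused variables we can make $v$ a cube or a square.

For (i), take $m=v^{1/3}$ and $\ell=v^{2/3}$. By (4.3) and Proposition 5.1,

$$\log_2n\le(1+o(1))\ell,\qquad \log_2\log_2(1/\varepsilon_0)\le(1+o(1))m,\qquad N\le2^{O(\ell)}.$$

We may assume $c>0$. The algorithm would then decide satisfiability in time $2^{(c+o(1))v}$ for every fixed clause width, contrary to SETH.

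For (ii), take $\ell=m=\sqrt v$. Then $N\le2^{O(\sqrt v)}$, and 3-SAT would be solved in time $2^{o(v)}$. □

## 6. Conclusions

We have constructed joint replenishment instances with superpolynomially many nearly tied local minima on an arbitrarily short search interval. For bounded $R$, and in the range of Theorem 4.1, the worst-case exponent of $n$ for SUM is $(1+o(1))\log_2\log_2(1/\varepsilon)$. Under SETH, no other method can reduce its leading constant.

The Appendix also gives an exact solution in time $N^{O(\log N)}$ for bounded $R$. Under ETH, the problem with $R\le1+\delta$ is therefore neither solvable in polynomial time nor NP-hard.

The examples use very small tolerances and data with many digits, so they do not conflict with the good performance reported in [13] for random data. We have not determined whether the lower bound for RIM is tight.

## Appendix

**Covering of the nearly optimal points:** Counting iterations through the nearly optimal set is standard in Lipschitz optimization (compare [4]). Let $\varepsilon\le1/4$ and

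$$X(r)=\{u\in[\ln t_L,\ln t_U]:F(e^u)\le F^*\cosh r\}.$$

Let $\mathcal N(r)$ be the least number of intervals of length $r$ which cover $X(r)$. Each policy has cost $c\cosh(u-u_0)$ with $c\ge F^*$. So a policy optimal at $t=e^u$, $u\in X(r)$, satisfies $|Bt-A/t|\le rF(t)$.

Suppose $s:=R^2r\le1/64$, and put $r'=\sqrt r/R\ge r$. Call an item *fine* if $\tau_i>t_L/r'$. With $\bar H=\sum H_i$ we have $\sum S_i\le t_U^2\bar H$ and $F(t)\ge t\bar H$. Hence

$$\sum_{\text{fine}}H_i\le r\bar H,\qquad \sum_{\text{fine}}H_i\tau_i\le\sqrt s\,t_L\bar H .$$

The multiplier $\lceil\tau_i/t\rceil$ shows that an item costs at most $2H_i\tau_i+H_it$. So the fine items cost at most $F(t)/2$ in total. By Proposition 2.1(iii), their contribution to $Bt-A/t$ is at most $rF(t)$ in absolute value. The remaining parts $A',B'$ of $A,B$ thus satisfy

$$|B't-A'/t|\le4r(B't+A'/t)\quad\text{on }X(r).$$

For fixed $A',B'$ this confines $u$ to an interval of length $10r$.

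An interval of length $r'$ in $u$ has length at most $r'/t_L$ in $x$. It contains at most one breakpoint of each item which is not fine, so at most $n+1$ pairs $(A',B')$ occur in it. Since $X(r)\subset X(r')$, we obtain $\mathcal N(r)\le10(n+1)\mathcal N(r')$.

Passing from $r$ to $r'$ replaces $s$ by $\sqrt s$. If $r\ge\sqrt\varepsilon$, at most $\lambda$ such steps lead to $s>1/64$. Therefore

$$(\text{A.1})\qquad \mathcal N(r)\le(1+64R^2\ln R)(10n+10)^\lambda\qquad(r\ge\sqrt\varepsilon).$$

**Number of iterations of SUM:** Consider an iteration which does not stop. Let $u$ be the logarithm of its new point, and let $f=F_T(e^u)\le F^*$. Let $d>0$ be the distance, on the logarithmic scale, to the nearest point of $T$. The cost at that point is $f\cosh d$.

A policy optimal there has logarithmic minimizer at some distance $d'$ from that point. Its minimum cost is $f\cosh d/\cosh d'\ge f$, so $d'\le d$. Using this policy at $e^u$ gives

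$$F(e^u)\le f\cosh d\,\cosh(d+d')/\cosh d'\le f\cosh2d .$$

Thus $u\in X(2d)$. Since the method does not stop, $2d>\sqrt\varepsilon$.

For $r=2^i\sqrt\varepsilon$, $i\ge1$, the new points with $r/2<2d\le r$ lie in $X(r)$ and are more than $r/4$ apart. There are at most $4\mathcal N(r)$ of them. As $d\le\ln R$, only $O(2^\lambda+\log(2+\ln R))$ values of $i$ occur. By (A.1), the number of iterations is

$$(\text{A.2})\qquad O\big(R^3(20n+20)^\lambda\big).$$

**Rational arithmetic and exact solution:** If $d\le\sqrt\varepsilon/2$, the nearest point of $T$ is already $\varepsilon$-optimal. Otherwise round the new point to a short rational number within logarithmic distance $\sqrt\varepsilon/4$. Its logarithm lies in $X(3d)$, and it is at logarithmic distance at least $d/2$ from $T$. So (A.2) remains valid, with bit cost per iteration polynomial in $N$ and $\log(1/\varepsilon)$.

Policies which are optimal somewhere in $[t_L,t_U]$ have $k_i\le\tau_i/t_L+1$. For bounded $R$, their values $A(k)B(k)$ are rationals of length $N^{O(1)}$. Hence some $\varepsilon=2^{-N^{O(1)}}$ yields an optimal vector $k$, and the total time is $N^{O(\log N)}$.
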